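\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\logit}{logit}
\newcommand{\ab}{{\bar a}}

\begin{document}

\begin{flushleft}
{\Large\textbf{When does a higher threshold make success more likely in collective risk games?}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In a collective-risk dilemma, a group of $N$ players is safe if at least $M$ of them contribute. A higher threshold $M$ is harder to reach, but it also elicits more cooperation. For a model in which cooperation, risk, and cost coevolve, Wang \textit{et al.} observed numerically that the second effect prevails at the edge equilibria when $N=8$. Here, we determine when this is true. For every $N$ and $M\le N-2$, raising a threshold $M\ge N/2$ by one increases the success rate whenever the equilibrium exists. Raising a threshold $M<N/2$ does so exactly when the cost-to-endowment ratio is below a critical value. For all sufficiently large $N$, the success rate as a function of $M$ has one of three shapes. It increases throughout if the ratio is below $e^{-(\lambda+o(1))N}$, where $\lambda\approx0.2533$ is explicit. It falls and then rises if the ratio exceeds $e^{-(1+o(1))N/\log N}$, vanishing where the equilibrium does not exist. In between, it rises, falls, and rises again. Finally, for large groups with costs in the fall-and-rise regime, fixed feedback coefficients, and a bounded ratio of maximal to minimal cost, the most successful stable equilibrium of the coupled system occurs at $M=1$.

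\section*{Author summary}
Should a group facing a common danger be given a more demanding target? We answer this question for the equilibria of a standard game. If a stable mixture of cooperators and defectors at full risk contains at least half cooperators, asking for one more contribution makes success more likely. Otherwise it can make success less likely. In large groups, targets near half the group perform worst unless cooperating is extraordinarily cheap. Very high targets do well when risk is fixed. They can lose this advantage when cooperation lowers the risk that motivates it.

\section*{Introduction}
Many common dangers are averted only when enough people pay to prevent them. The collective-risk social dilemma describes this situation by a threshold on the number of contributors~\cite{milinski,santos}. Feedback-evolving games~\cite{weitz} allow the payoffs to respond to behavior, and this idea has been applied both to the risk of failure~\cite{liu} and to the cost of contributing~\cite{hua}. Wang \textit{et al.}~\cite{wang} recently combined the two feedbacks and classified the resulting equilibria. They also computed the probability that a group meets its target at the stable edge equilibria. For groups of eight, this success rate grew slightly with the threshold, which suggests that ambitious targets promote collective action.

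On these edges the model reduces to the participation game of Palfrey and Rosenthal~\cite{palfrey}, whose equilibria are well understood~\cite{pena}. N\"oldeke and Pe\~na~\cite{noldeke} proved that, for a fixed threshold, the success rate decreases with group size. De Jaegher~\cite{dejaegher} varied the threshold and showed that, at high costs, cooperation can disappear at intermediate thresholds while surviving at low and high ones. The closest result on success rates is due to Dziuda, Gitmez, and Shadmehr~\cite{dziuda}. For standard distributions of heterogeneous costs, they showed that sufficiently valuable projects are more likely to succeed when they need more contributors. To our knowledge, the dependence of the success rate on the threshold has not been determined across the whole range of costs.

Here, we determine it for a common cost. We first settle the effect of raising the threshold by one, for every group size and cost. We then obtain the shape of the entire success curve in large groups. The monotone regime, which is the counterpart of the result of~\cite{dziuda}, turns out to require an exponentially small cost, and we find the exact exponent. Finally, we use this shape to identify the best threshold in the coupled system when groups are large and costs are not extremely small.

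Our method lets the threshold vary continuously and follows the quantiles of the associated beta distributions. The dependence of such quantiles on a parameter was studied in~\cite{askitis}, and describing their motion by a velocity field is standard~\cite{jankowiak}. The fact that two thresholds exchange rank only once can also be deduced from the convex transform ordering of beta distributions proved by Arab, Oliveira, and Wiklund~\cite{arab}. We need in addition to know where the exchange occurs and how it moves with the threshold. An integral formula for the velocity gives both.

\section*{Materials and methods}
Groups of $N\ge3$ players are drawn from an infinite population with a fraction $x$ of cooperators. Every player has endowment $b$, and a cooperator pays $c$. If fewer than $M$ members cooperate, the endowments are lost with probability $r$. The probability that a given player is pivotal and the success rate of a group are
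\[
\pi_M(x)=\binom{N-1}{M-1}x^{M-1}(1-x)^{N-M},\qquad
P_M(x)=\sum_{j=M}^N\binom Nj x^j(1-x)^{N-j}.
\]
The model of~\cite{wang} is the following system on $[0,1]^2\times[\beta,\alpha]$, with positive coefficients and $\alpha>\beta>0$:
\begin{equation}\label{sys}
\begin{cases}
\dot x=x(1-x)\,[\,b\,r\,\pi_M(x)-c\,],\\
\dot r=r(1-r)\,[\mu_1(1-x)-\mu_2x],\\
\dot c=(\alpha-c)(c-\beta)\,[\theta_1(1-x)-\theta_2x+\theta_3r-\theta_4(1-r)].
\end{cases}
\end{equation}
We write $x^\ast=\mu_1/(\mu_1+\mu_2)$ and $R_x=(\theta_1+\theta_3)/(\theta_1+\theta_2)$.

Let $\gamma\in(0,1)$ be a cost-to-endowment ratio. We call a threshold $1\le M\le N-1$ \emph{viable} if $\gamma<\max_x\pi_M(x)$. All thresholds are viable when $\gamma<1/N$, because $\int_0^1\pi_M=1/N$. For a viable threshold, let $x_M(\gamma)$ be the largest root of $\pi_M(x)=\gamma$ in $(0,1)$. It lies above the mode $(M-1)/(N-1)$ of $\pi_M$. We define
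\[
S_M(\gamma)=P_M(x_M(\gamma)),
\]
and put $S_M(\gamma)=0$ if $M$ is not viable.

These numbers are the success rates at the two edge equilibria studied in~\cite{wang}. The Jacobian there is triangular. The equilibrium $(x_M(\alpha/b),1,\alpha)$ is asymptotically stable if $x_M<\min\{x^\ast,R_x\}$, and $(x_M(\beta/b),1,\beta)$ is asymptotically stable if $R_x<x_M<x^\ast$. Given $N$ and $\alpha/b$, the first is stable for all viable $M$ once $\mu_1/\mu_2$ is large and $\theta_3\ge\theta_2$.

One curve appears throughout. Put $\logit x=\log\frac{x}{1-x}$ and
\[
f(s)=\frac1s-\frac1{e^s-1},\qquad f(0)=\frac12 .
\]
This function is smooth and has negative derivative, and it maps the real line onto $(0,1)$. For $0<p<1$, let $\xi(p)$ be the unique solution of
\begin{equation}\label{xi}
\xi=f(\logit\xi-\logit p).
\end{equation}
Then $\xi$ is smooth and increasing, and $\xi(1/2)=1/2$. We also set
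\[
\Lambda(p)=p\log\frac{p}{\xi(p)}+(1-p)\log\frac{1-p}{1-\xi(p)},
\]
which is positive for $p<1/2$.

\section*{Results}
We first compare neighboring thresholds. All proofs are given in the Supporting information.

\begin{theorem}\label{t1}
Let $N\ge3$ and $1\le M\le N-2$.
\begin{enumerate}
\item[(i)] If $M\ge N/2$, then $S_{M+1}(\gamma)>S_M(\gamma)$ unless both vanish.
\item[(ii)] If $M<N/2$, there is a critical ratio $\gamma_M=\gamma_M(N)$ at which both thresholds are viable and equally successful. For $\gamma<\gamma_M$ we have $S_{M+1}>S_M$. For $\gamma>\gamma_M$ we have $S_{M+1}<S_M$ unless both vanish.
\item[(iii)] If $M$ is viable and $x_M\ge1/2$, then $S_{M+1}>S_M$. If $M<N/2$, the threshold $M+1$ is viable, and
\[
\logit x_{M+1}\le\logit\xi\Big(\frac M{N+1}\Big)-\frac1M,
\]
then $S_{M+1}<S_M$.
\end{enumerate}
\end{theorem}

For $N=8$ we have $\pi_3(1/2)=21/128>0.15$. Theorem~\ref{t1} therefore gives $S_3<S_4<\dots<S_7$ at both ratios used in~\cite{wang}, namely $0.05$ and $0.15$. In larger groups the trend changes, as Table~\ref{tab} illustrates.

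\begin{table}[ht]
\centering
\caption{\textbf{Success rates for $N=20$ and $\gamma=0.15$.} With the other parameters of Fig~4a in~\cite{wang}, we have $x^\ast=25/28$ and $R_x=11/12$, so all listed equilibria are stable. The values are rounded and are not used in the proofs.}\label{tab}
\smallskip
\begin{tabular}{lcccccccc}
\hline
$M$&1&2&4&6&9&12&14&16\\
\hline
$x_M$&0.095&0.151&0.251&0.347&0.493&0.649&0.757&0.863\\
$S_M$&0.864&0.828&0.779&0.746&0.728&0.759&0.807&0.871\\
\hline
\end{tabular}
\end{table}

We next describe how the critical ratios are ordered. Let $s_0\approx2.9829$ be the positive root of $\cosh s=1+s^2$, and define
\[
\logit p_0=\logit f(s_0)-s_0,\qquad \lambda=\Lambda(p_0).
\]
Numerically, $p_0\approx0.0195$ and $\lambda\approx0.2533$.

\begin{theorem}\label{t2}
There is an absolute constant $N_0$ such that, for $N\ge N_0$, the sequence $(\gamma_M)_{1\le M<N/2}$ strictly decreases to its minimum $\gamma_{\min}$ and then strictly increases. The minimum is attained at one index or at two neighboring indices, of size $(p_0+o(1))N$. As $N\to\infty$,
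\[
\gamma_{\min}=e^{-(\lambda+o(1))N},\qquad \gamma_1=e^{-(1+o(1))N/\log N}.
\]
Moreover, if $M<N/2$ and $M/N\to p\in(0,1/2]$, then
\[
x_M(\gamma_M)\to\xi(p),\qquad -\tfrac1N\log\gamma_M\to\Lambda(p).
\]
\end{theorem}

Since $\xi(1/2)=1/2$, the level $1/2$ in Theorem~\ref{t1}(iii) cannot be replaced by a smaller constant. For $N\ge N_0$, the thresholds with $\gamma_M<\gamma$ form an interval. The sequence $S_1,\dots,S_{N-1}$ therefore has the following shapes, with a tie at step $M$ if $\gamma=\gamma_M$.
\begin{itemize}
\item If $\gamma<\gamma_{\min}$, it increases throughout.
\item If $\gamma_{\min}<\gamma<\gamma_1$, it rises, falls, and rises again.
\item If $\gamma>\gamma_1$, it falls and then rises, except that it stays at zero on nonviable thresholds. Its minimum is attained at some $M=(1/2-o(1))N$.
\end{itemize}
The last assertion holds because, for each fixed $p<1/2$ and large $N$, Theorem~\ref{t2} gives
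\begin{equation}\label{fall}
\gamma_M\le\max\{\gamma_1,\gamma_{\lfloor pN\rfloor}\}=\gamma_1\qquad(1\le M\le pN).
\end{equation}

Finally, we compare all stable equilibria of the coupled system, including those with $r<1$ or $c=\beta$. If $r=1$ and $c<b$ were frozen, the highest threshold $M=N$ would make full cooperation stable and success certain. With feedback, the optimum moves to the opposite end.

\begin{theorem}\label{t3}
Fix $\mu_1,\mu_2,\theta_1,\dots,\theta_4$ and $\kappa>1$. For all sufficiently large $N$, the following holds whenever $\gamma_1(N)<\alpha/b<1$ and $\alpha\le\kappa\beta$. Among all thresholds $1\le M\le N$ and all Lyapunov stable equilibria of system~\eqref{sys}, the success rate is maximized only by $M=1$ and the equilibrium $(x_1(\alpha/b),1,\alpha)$. The maximum equals $1-(\alpha/b)^{N/(N-1)}$.
\end{theorem}

\section*{Discussion}
Whether a more demanding target helps can be read from the current level of cooperation. At an edge equilibrium, a cooperating majority is always enough. In large groups with $M/N\to p\in(0,1/2)$, the dividing level tends to $\xi(p)$. The increase observed in~\cite{wang} is thus a general property of high thresholds, but in large groups it extends to all thresholds only at exponentially small costs. The intermediate regime also concerns very small costs. Its existence shows that the U-shape of Table~\ref{tab} does not hold universally, and that $\gamma_1$ is the exact point at which it breaks down in large groups.

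Risk feedback matters because the advantage of very high thresholds relies on nearly universal cooperation. In system~\eqref{sys}, no stable equilibrium has more cooperation than $x^\ast$. Under the assumptions of Theorem~\ref{t3}, this cap leaves the lowest threshold as the best one, even though its equilibrium has maximal risk and maximal cost.

Our analysis has limitations. We have not computed $N_0$, and we do not know whether the critical ratios have a single valley for every $N$. We compare success rates at equilibrium, without weighting them by basins of attraction or considering nonstationary behavior. As in~\cite{wang}, the protection obtained by meeting the target is assumed not to depend on $M$.

\section*{Supporting information}

\subsection*{S1. A continuous threshold}
Write $y=1-x$ and $\nu=N+1$. For real $a\in[1,N]$, put $\ab=\nu-a$. Let $\varphi_a(x)=x^{a-1}y^{\ab-1}/B(a,\ab)$ be the beta density, $\Phi_a$ its distribution function, and $Q_a=\Phi_a^{-1}$. For integer $M$ we have $\Phi_M=P_M$ and $\varphi_M=N\pi_M$. Define
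\[
J_a(q)=\frac{\varphi_a(Q_a(q))}{N},\qquad V(a,x)=-\frac{\partial_a\Phi_a(x)}{\varphi_a(x)},
\]
where $\nu$ is always held fixed when differentiating. Thus $J_M(q)$ is the pivot probability at success rate $q$. Differentiating $\Phi_a(Q_a(q))=q$ and using $\partial_a\varphi_a=-(\varphi_aV)_x$, we obtain
\begin{equation}\label{flow}
\partial_aQ_a(q)=V(a,Q_a(q)),\qquad \partial_a\log J_a(q)=-V_x(a,Q_a(q)).
\end{equation}

For $z>0$, set
\[
m_a(z)=\int_0^1(1-t)^{a-1}(1+zt)^{-\nu}\,dt,\qquad K(z,x)=\frac{x(1-x)}{z+x}.
\]
The function $m_a(z)$ decreases strictly in $a$ and in $z$, and $m_a(0)=1/a$. Integrating the $t$-derivative of $(1-t)^a(1+zt)^{-\nu}$ over $[0,1]$ gives
\begin{equation}\label{ode}
z(1+z)m_a'(z)+(a+\nu z)m_a(z)=1.
\end{equation}
Also, $-\partial_t[(1-t)^{a-1}(1+zt)^{-N}]$ is at least $a-1+Nz$ times the integrand of $m_a$. Hence
\begin{equation}\label{mb}
\frac1{a+\nu z}<m_a(z)\le\min\Big\{\frac1a,\ \frac1{a-1+Nz}\Big\}.
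\end{equation}
With primes on $K$ denoting derivatives in its second argument,
\begin{equation}\label{K}
0<K\le\frac1{1+z},\qquad K'(z,x)=\frac{z(1-2x)-x^2}{(z+x)^2},\qquad K''(z,x)=-\frac{2z(1+z)}{(z+x)^3}.
\end{equation}

\begin{lemma}\label{l1}
For $1\le a\le N$ and $0<x<1$,
\begin{equation}\label{rep}
V(a,x)=\int_0^\infty\big[m_a(z)K(z,x)+m_\ab(z)K(z,y)\big]\,dz .
\end{equation}
In particular, $V>0$ and $V_{xx}<0$. The function $V(a,\cdot)$ has a unique maximizer $\zeta(a)\in(0,1)$, which is smooth in $a$ and satisfies $\zeta(\ab)=1-\zeta(a)$.
\end{lemma}

\begin{proof}
Let $A_a(x)=\int_0^\infty m_a(z)(z+x)^{-1}dz$. Divide~\eqref{ode} by $z+x$ and integrate by parts over $[0,Z]$. Since $\partial_z\frac{z(1+z)}{z+x}=1+\frac{xy}{(z+x)^2}$, this gives
\[
\log\frac{Z+x}{x}=\frac{Z(1+Z)m_a(Z)}{Z+x}+\int_0^Zm_a(z)\Big[N-\frac{xy}{(z+x)^2}+\frac{a-\nu x}{z+x}\Big]dz .
\]
Subtract this identity at two values of $x$ and let $Z\to\infty$. We find that $xyA_a'(x)+(a-\nu x)A_a(x)+\log x$ does not depend on $x$. Apply this to $\ab$ as well, and note that $\ab-\nu y=\nu x-a$. Then $T(x)=A_a(x)+A_\ab(y)$ satisfies
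\[
xyT'+(a-\nu x)T=C-\logit x
\]
for a constant $C$. The right side of~\eqref{rep} is $W=xyT$, so $(\varphi_aW)'=\varphi_a\,(C-\logit x)$.

By~\eqref{mb}, \eqref{K}, and dominated convergence, $W\to0$ at both endpoints. Integration over $(0,1)$ therefore gives $C=\int_0^1\varphi_a\logit x\,dx=\psi(a)-\psi(\ab)$, where $\psi$ is the digamma function. With this value, $\varphi_a\,(C-\logit x)=-\partial_a\varphi_a$. Integrating from $0$ to $x$ shows that $W=V$. The remaining claims follow from~\eqref{K}, the implicit function theorem, and the symmetry of~\eqref{rep}.
\end{proof}

Replacing $m_a$ and $m_\ab$ by their lower bounds leads to the function
\begin{equation}\label{vp}
v_p(x)=\int_0^\infty\Big[\frac{K(z,x)}{p+z}+\frac{K(z,y)}{1-p+z}\Big]dz=xy\,\frac{\logit x-\logit p}{x-p},
\end{equation}
with $v_p(p)=1$. From~\eqref{K} and $\int_0^\infty 2z(z+x)^{-3}dz=1/x$, we get $v_p''(x)\le-1/(xy)$. If $s=\logit x-\logit p$, then
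\begin{equation}\label{delta}
x-p=p\,y\,(e^s-1)=(1-p)\,x\,(1-e^{-s}).
\end{equation}
Thus $v_p=xs/[p(e^s-1)]$, whose logarithmic derivative with respect to $\logit x$ is $f(s)-x$. So the unique maximizer of $v_p$ is $\xi(p)$.

\begin{lemma}\label{l2}
(a) If $Q_a(q)\ge a/\nu$, then $Q_{a'}(q)>a'/\nu$ for all $a<a'\le N$.

(b) If $1\le a<\nu/2$ and $p=a/\nu$, then
\[
p<\zeta(a)<\tfrac12,\qquad \logit\zeta(a)\ge\logit\xi(p)-\frac1a .
\]
\end{lemma}

\begin{proof}
By~\eqref{mb}, $\nu V(a,x)>v_{a/\nu}(x)$. In particular $V(a,a/\nu)>1/\nu$ for every $a$. By~\eqref{flow}, a quantile curve can only cross the line $x=a/\nu$ upward. This proves (a).

Now let $a<\ab$. Since $m_a>m_\ab$ and $K'(z,1/2)<0$,
\[
V_x(a,\tfrac12)=\int_0^\infty(m_a-m_\ab)K'(z,\tfrac12)\,dz<0 .
\]
Evaluating $(\varphi_aV)_x=\varphi_a\,(\psi(a)-\psi(\ab)-\logit x)$ at $x=p$ gives
\[
V_x(a,p)=\Big(\frac1a-\frac1\ab\Big)\nu V(a,p)+\psi(a)-\psi(\ab)-\log\frac a\ab>h(a)-h(\ab),
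\]
where $h(t)=\psi(t+1)-\log t$. The function $h$ decreases, because $\psi'(t+1)=\sum_{j\ge1}(t+j)^{-2}<1/t$. Hence $V_x(a,p)>0$, and $p<\zeta(a)<1/2$.

For the last bound, \eqref{ode} gives
\[
0\le\nu m_a-\frac1{p+z}=\frac{z(1+z)|m_a'|}{p+z}\le(1+z)|m_a'| ,
\]
and likewise $\nu m_\ab\ge1/(1-p+z)$. For $x\le1/2$ we have $K'(z,y)<0$ and $K'(z,x)\ge-x^2/(z+x)^2\ge-1/(1+z)$. Therefore
\[
\nu V_x(a,x)\ge v_p'(x)-\int_0^\infty|m_a'|\,dz=v_p'(x)-\frac1a .
\]
If $x\le\xi(p)$, the bound on $v_p''$ gives $v_p'(x)\ge\logit\xi(p)-\logit x$. Taking $x=\zeta(a)$ proves the claim when $\zeta(a)\le\xi(p)$, and otherwise the claim is trivial.
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{t1}}
For $1\le M\le N-1$, the function $J_M$ increases until $Q_M(q)=(M-1)/(N-1)$ and then decreases to zero. For viable $M$, the number $S_M$ is the largest solution of $J_M(q)=\gamma$. In particular,
\begin{equation}\label{test}
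J_M(q)>\gamma\quad\Longrightarrow\quad M\text{ is viable and }S_M>q .
\end{equation}
By~\eqref{flow},
\begin{equation}\label{rho}
\rho_M(q):=\log\frac{J_{M+1}(q)}{J_M(q)}=-\int_M^{M+1}V_x(a,Q_a(q))\,da .
\end{equation}
Lemma~\ref{l1} shows that $\rho_M'>0$, and that $\rho_M$ is negative near $q=0$ and positive near $q=1$. Let $q_M$ be its unique zero. By~\eqref{test}, if $M$ is viable and $\rho_M(S_M)>0$, then $S_{M+1}>S_M$. If $M+1$ is viable and $\rho_M(S_{M+1})<0$, then $S_M>S_{M+1}$.

\emph{Part (i).} We may assume that $M$ is viable. Suppose first that $M\ge\nu/2$. Then $x_M>(M-1)/(N-1)\ge M/\nu$. Lemma~\ref{l2} and the symmetry of $\zeta$ give $Q_a(S_M)>a/\nu\ge\zeta(a)$ on $[M,M+1]$. Hence $\rho_M(S_M)>0$.

If $M=N/2$, then $J_{M+1}(q)=J_M(1-q)$. So $M+1$ is viable, $q_M=1/2$, and $\rho_M'(1/2)>0$ implies $J_{M+1}'(1/2)>0$. Since $S_{M+1}$ lies beyond the peak of $J_{M+1}$, we have $S_{M+1}>1/2$. This settles the case $S_M\le1/2$. If $S_M>1/2$, then $\rho_M(S_M)>0$.

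\emph{Part (ii).} Here $M+1\le\nu/2$. The integral in~\eqref{rho} vanishes at $q_M$, so there is a point $a_M\in(M,M+1)$ with
\begin{equation}\label{aM}
Q_{a_M}(q_M)=\zeta(a_M).
\end{equation}
Lemma~\ref{l2} gives $Q_{M+1}(q_M)>(M+1)/\nu\ge M/(N-1)$. Thus $J_{M+1}'(q_M)<0$, and $\rho_M'>0$ then implies $J_M'(q_M)<0$. Both functions are therefore decreasing on $[q_M,1)$. Define
\[
\gamma_M=J_M(q_M)=J_{M+1}(q_M).
\]
At $\gamma=\gamma_M$, both thresholds are viable with success rate $q_M$. If $\gamma<\gamma_M$, then $S_M>q_M$, so $\rho_M(S_M)>0$. If $\gamma>\gamma_M$ and $M+1$ is viable, then $S_{M+1}<q_M$, so $\rho_M(S_{M+1})<0$. If $M+1$ is not viable, then $S_{M+1}=0$ and the claim is immediate.

\emph{Part (iii).} By (i), we may assume $M<N/2$. If $x_M\ge1/2$, then $Q_a(S_M)\ge1/2>\zeta(a)$ on $(M,M+1)$, so $\rho_M(S_M)>0$. Under the second hypothesis, Lemma~\ref{l2}(b) and the monotonicity of $\xi$ give $Q_a(S_{M+1})<x_{M+1}\le\zeta(a)$ on $(M,M+1)$. So $\rho_M(S_{M+1})<0$. \qed

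\subsection*{S3. Proof of Theorem~\ref{t2}}
Put $\hat q(a)=\Phi_a(\zeta(a))$, so that $q_M=\hat q(a_M)$ by~\eqref{aM}. We show that $\hat q$ has a single peak on $[1,\nu/2]$. Since $\zeta'=-V_{xa}/V_{xx}$,
\begin{equation}\label{qhat}
\frac{\hat q'(a)}{\varphi_a(\zeta(a))}=\zeta'(a)-V=\frac{V_{xa}-V\,|V_{xx}|}{|V_{xx}|},
\end{equation}
where $V$ and its derivatives are evaluated at $(a,\zeta(a))$. We treat small and moderate values of $a/\nu$ separately.

\begin{lemma}\label{l3}
There is an absolute constant $\varepsilon>0$ such that $\hat q'(a)>0$ whenever $1\le a\le\varepsilon\nu$.
\end{lemma}

\begin{proof}
Let $p=a/\nu$, $L=\log(1/p)$, and $x=\zeta(a)$. All implied constants are absolute. Equation~\eqref{xi} gives $\xi(p)\ge f(L)$. By Lemma~\ref{l2}(b), $x<1/2$ and $1/x=O(L)$. In particular $p\le x^2/2$ if $\varepsilon$ is small. From~\eqref{mb} and~\eqref{K},
\begin{align}
V&\le2\int_0^\infty\min\Big\{\frac1a,\frac1{Nz}\Big\}\frac{dz}{1+z}=O(L/\nu),\label{Vb}\\
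|V_{xx}|&\le\frac2N\int_0^\infty\Big[\frac{1+z}{(z+x)^3}+\frac{1+z}{(z+y)^3}\Big]dz=O(L^2/\nu).\notag
\end{align}
Next let
\[
n_a(z)=-\partial_am_a(z)=\int_0^1\log\frac1{1-t}\,(1-t)^{a-1}(1+zt)^{-\nu}dt .
\]
The substitution $t=1-e^{-\sigma}$ and the inequality $1+zt\le e^{z\sigma}$ give $n_a\ge(a+\nu z)^{-2}$. Splitting the integral at $t=1/2$ gives
\[
n_a\le2\int_0^\infty t(1+zt)^{-\nu}dt+(1+z/2)^{-\nu}=O\big((\nu z)^{-2}\big).
\]
By~\eqref{rep},
\[
V_{xa}=-\int_0^\infty n_aK'(z,x)\,dz-\int_0^\infty n_\ab K'(z,y)\,dz .
\]
The second term is positive, since $K'(z,y)<0$. In the first, $-K'(z,x)\ge(x^2-z)/(z+x)^2$. This is at least $1/8$ for $z\le p$, nonnegative for $z\le x^2$, and always at least $-1/z$. Hence
\[
\nu^2V_{xa}\ge\frac18\int_0^p\frac{dz}{(p+z)^2}-O\Big(\int_{x^2}^\infty\frac{dz}{z^3}\Big)\ge\frac1{16p}-O(L^4).
\]
For small $p$, this exceeds $\nu^2V|V_{xx}|=O(L^3)$. Now apply~\eqref{qhat}.
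\end{proof}

\begin{lemma}\label{l4}
As $N\to\infty$, on compact subsets of $0<p<1$ we have $\zeta(\nu p)\to\xi(p)$ uniformly, and
\[
\nu\big[\zeta'(\nu p)-V(\nu p,\zeta(\nu p))\big]\longrightarrow E(p):=\xi'(p)-v_p(\xi(p))\quad\text{in }C^1 .
\]
The function $E$ is positive on $(0,p_0)$, negative on $(p_0,1/2]$, and has a simple zero at $p_0$.
\end{lemma}

\begin{proof}
By~\eqref{mb} and dominated convergence, $\nu V(\nu p,x)\to v_p(x)$ for real $p,x\in(0,1)$. Formula~\eqref{rep} extends holomorphically to complex $p,x$ with real parts in $(0,1)$. Since $|m_a|\le m_{\operatorname{Re}a}$, the bound~\eqref{mb} shows that the functions $\nu V(\nu p,x)$ are uniformly bounded on each compact subset for large $N$. By Vitali's theorem they converge locally uniformly together with all derivatives. As $v_p''<0$, the implicit function theorem yields both convergence claims.

To find the sign of $E$, parametrize $p\in(0,1/2)$ by $s>0$:
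\[
x=\xi(p)=f(s),\qquad \logit p=\logit x-s .
\]
Put $w=2(\cosh s-1)$ and $g=-f'(s)=s^{-2}-w^{-1}>0$. Then
\[
\frac{dp}{ds}=-p(1-p)\frac{xy+g}{xy}<0,\qquad \xi'(p)=\frac{g\,xy}{p(1-p)(xy+g)},\qquad v_p(x)=\frac{xy\,s}{x-p}.
\]
Using~\eqref{delta} and substituting $x=f(s)$, we find
\[
\frac{x-p}{p(1-p)}=y(e^s-1)+x(1-e^{-s})=2\sinh s-\frac ws=s\,(1+xyw).
\]
It follows that
\[
\frac{E(p)}{v_p(x)}=\frac{g(1+xyw)}{xy+g}-1=\frac{2xy}{xy+g}\Big(\frac{\cosh s-1}{s^2}-1\Big).
\]
By its power series, the last factor increases from $-1/2$ to infinity, with positive derivative for $s>0$. It vanishes at $s_0$. Letting $s\to0$ gives $E(1/2)=-3/4$.
\end{proof}

\emph{Ordering of the critical ratios.} Take $\varepsilon<p_0$ in Lemma~\ref{l3}, and apply Lemma~\ref{l4} on $[\varepsilon,1/2]$. For large $N$, there is a point $a_\ast=(p_0+o(1))\nu$ such that $\hat q$ strictly increases on $[1,a_\ast]$ and strictly decreases on $[a_\ast,\nu/2]$. Since $M<a_M<M+1$, the sequence $q_M=\hat q(a_M)$ strictly increases and then strictly decreases, with at most a tie at its peak. The peak is within distance $2$ of $a_\ast$.

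For $M+1<N/2$, we have $\gamma_M=J_{M+1}(q_M)$ and $\gamma_{M+1}=J_{M+1}(q_{M+1})$. Both arguments lie on the decreasing branch of $J_{M+1}$, by the proof of Theorem~\ref{t1}(ii). So $\gamma_{M+1}-\gamma_M$ and $q_{M+1}-q_M$ have opposite signs. This proves the asserted shape and the location of the minimum.

\emph{Size of the critical ratios.} The first inequality in~\eqref{Vb} holds for all $x$ and all $1\le a\le\nu/2$, and gives $V=O(\log N/N)$. By~\eqref{flow} and~\eqref{aM},
\begin{equation}\label{xc}
x_M(\gamma_M)=Q_M(q_M)=\zeta(a_M)+O(\log N/N).
\end{equation}
If $M/N\to p\in(0,1/2]$, this tends to $\xi(p)$ by Lemma~\ref{l4}. Stirling's formula applied to $\gamma_M=\pi_M(x_M(\gamma_M))$ gives $-N^{-1}\log\gamma_M\to\Lambda(p)$. The case $p=p_0$ gives the formula for $\gamma_{\min}$.

It remains to estimate $\gamma_1$. Let $a\in[1,2]$, $L=\log N$, and $x=t/L$ with $t>0$ fixed. Then $1/(2+\nu z)\le m_a\le\min\{1,1/(Nz)\}$. So $Nzm_a\le1$, and $Nzm_a\to1$ uniformly for $z\ge N^{-1/2}$. Hence
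\[
N\int_0^\infty\frac{z\,m_a}{(z+x)^2}\,dz=\frac{1+o(1)}x .
\]
We also have
\[
N\int_0^\infty\frac{x^2m_a}{(z+x)^2}\,dz=(1+o(1))L .
\]
Here the upper bound follows by splitting at $1/N$ and $x$, and the lower bound by restricting to $z\le x/L$. Finally, $N\int_0^\infty m_\ab|K'(z,y)|\,dz=O(1)$ by~\eqref{mb}. Thus, uniformly in $a\in[1,2]$,
\[
NV_x(a,t/L)=\big(t^{-1}-1+o(1)\big)L .
\]
By concavity, $\zeta(a)=(1+o(1))/\log N$. Equation~\eqref{xc} and $\gamma_1=(1-x_1(\gamma_1))^{N-1}$ complete the proof. \qed

\subsection*{S4. Proof of Theorem~\ref{t3}}
Put $\gamma=\alpha/b$. By Theorem~\ref{t2}, $\log(1/\gamma)=o(N)$. This estimate and those below are uniform in the admissible $\alpha,\beta,b$. Let $\underline x=\min\{x^\ast,R_x,1/4\}$.

For $M=1$ we have $x_1=1-\gamma^{1/(N-1)}=o(1)$. So $(x_1,1,\alpha)$ is asymptotically stable for large $N$. Its failure probability is
\begin{equation}\label{F1}
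1-S_1=\gamma^{N/(N-1)}<\gamma .
\end{equation}

Now let $(x,r,c)$ be a stable equilibrium for any threshold $M$. If $x=0$, its success rate is zero. We cannot have $x=1$: then $r\in\{0,1\}$, and the equilibrium is unstable in the $x$ direction if $r=0$ and in the $r$ direction if $r=1$. So suppose $0<x<1$. Then $br\pi_M(x)=c$, which gives $r>0$ and
\begin{equation}\label{piv}
\pi_M(x)\ge\beta/b\ge\gamma/\kappa .
\end{equation}
If $r<1$, then $x=x^\ast$. If $r=1$, stability forces $x\le x^\ast$. Hoeffding's inequality~\cite{hoeffding} gives
\[
\pi_M(x)\le\exp\Big[-2(N-1)\Big(x-\frac{M-1}{N-1}\Big)^2\Big],
\]
so~\eqref{piv} implies $M/N=x+o(1)$. We distinguish two cases.

\emph{Case $x<\underline x$.} Then $M\le N/3$ for large $N$, and $r=1$. The bracket in the cost equation equals $(\theta_1+\theta_2)(R_x-x)>0$, so stability forces $c=\alpha$. Stability along this edge requires that $M$ be viable and $x=x_M(\gamma)$. By~\eqref{fall}, $\gamma_j\le\gamma_1<\gamma$ for all $j\le N/3$. Theorem~\ref{t1}(ii) then gives $S_M<S_1$ unless $M=1$.

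\emph{Case $\underline x\le x\le x^\ast$.} Fix an integer $k>\kappa$. For large $N$ we have $M>k$. The ratios
\[
\frac{\pi_{j-1}(x)}{\pi_j(x)}=\frac{j-1}{N-j+1}\cdot\frac{1-x}{x},\qquad M-k<j\le M,
\]
tend to $1$ uniformly. A group certainly fails if at most $M-2$ of its first $N-1$ members cooperate. Hence, by~\eqref{piv},
\[
1-P_M(x)\ge\sum_{i=1}^k\pi_{M-i}(x)\ge(k-o(1))\,\frac\gamma\kappa>\gamma .
\]
By~\eqref{F1}, this equilibrium is strictly less successful than the one at $M=1$. \qed

\begin{thebibliography}{99}
\bibitem{milinski} Milinski M, Sommerfeld RD, Krambeck HJ, Reed FA, Marotzke J. The collective-risk social dilemma and the prevention of simulated dangerous climate change. Proc Natl Acad Sci USA. 2008;105:2291--4.
\bibitem{santos} Santos FC, Pacheco JM. Risk of collective failure provides an escape from the tragedy of the commons. Proc Natl Acad Sci USA. 2011;108:10421--5.
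\bibitem{weitz} Weitz JS, Eksin C, Paarporn K, Brown SP, Ratcliff WC. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. Proc Natl Acad Sci USA. 2016;113:E7518--25.
\bibitem{liu} Liu L, Chen X, Szolnoki A. Coevolutionary dynamics via adaptive feedback in collective-risk social dilemma game. eLife. 2023;12:e82954.
\bibitem{hua} Hua S, Xu M, Liu L, Chen X. Coevolutionary dynamics of collective cooperation and dilemma strength in a collective-risk game. Phys Rev Research. 2024;6:023313.
\bibitem{wang} Wang L, Hua S, Liu Y, Zhang L, Liu L, Szolnoki A. Coevolutionary dynamics of cooperation, risk, and cost in collective risk games. arXiv:2603.20706; 2026.
\bibitem{palfrey} Palfrey TR, Rosenthal H. Participation and the provision of discrete public goods: a strategic analysis. J Public Econ. 1984;24:171--93.
\bibitem{pena} Pe\~na J, Lehmann L, N\"oldeke G. Gains from switching and evolutionary stability in multi-player matrix games. J Theor Biol. 2014;346:23--33.
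\bibitem{noldeke} N\"oldeke G, Pe\~na J. Group size and collective action in a binary contribution game. J Math Econ. 2020;88:42--51.
\bibitem{dejaegher} De Jaegher K. High thresholds encouraging the evolution of cooperation in threshold public-good games. Sci Rep. 2020;10:5863.
\bibitem{dziuda} Dziuda W, Gitmez AA, Shadmehr M. The difficulty of easy projects. Am Econ Rev Insights. 2021;3:285--302.
\bibitem{askitis} Askitis D. Logarithmic concavity of the inverse incomplete beta function with respect to parameter. arXiv:1710.09708; 2017.
\bibitem{jankowiak} Jankowiak M, Obermeyer F. Pathwise derivatives beyond the reparameterization trick. In: Proceedings of the 35th International Conference on Machine Learning; 2018.
\bibitem{arab} Arab I, Oliveira PE, Wiklund T. Convex transform order of Beta distributions with some consequences. arXiv:2005.08204; 2020.
\bibitem{hoeffding} Hoeffding W. Probability inequalities for sums of bounded random variables. J Am Stat Assoc. 1963;58:13--30.
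\end{thebibliography}

\end{document}
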